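\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fw}{\partial^2_{\to}}
\newcommand{\du}{\partial^2_{\vee}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[No-gap KKT conditions via the limiting second-order subdifferential]{The limiting second-order subdifferential yields no-gap KKT conditions for two classes of $C^{1,1}$ vector optimization problems}
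\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual Karush--Kuhn--Tucker (KKT) conditions in terms of the limiting second-order subdifferential do not change when its values are convexified. This paper uses information that convexification destroys. For every $C^{1,1}$ function, the second-order difference quotients in a given direction cluster in the lowest connected component of the numerical range of the subdifferential in that direction. No better bound follows from this range alone. We deduce sharper necessary conditions (under metric subregularity) and sufficient conditions for vector optimization.

We then recover the second directional derivative from the subdifferential at a single point for two classes of functions. The first consists of conic penalty functions with $C^2$ data that satisfy a surjectivity condition or, for scalar penalty terms, a Mangasarian--Fromovitz condition. The second consists of semialgebraic functions satisfying a rank condition, which holds after an arbitrarily small perturbation; here the recovery is up to reversal of the direction. Under metric subregularity the resulting KKT conditions have no gap. For the second class this requires a unique multiplier and a linear critical cone. Examples show that such conditions are impossible for general $C^{1,1}$ data, and that the symmetric second-order subdifferential cannot provide them even for the first class.
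\end{abstract}

\maketitle

\section{Introduction}

Second-order conditions serve to decide which stationary points of an optimization problem are solutions. For $C^2$ data there are necessary and sufficient conditions with \emph{no gap}: they differ only in the strictness of one inequality; see \cite{BS}. Penalty functions and augmented Lagrangians are in general only $C^{1,1}$, that is, differentiable with a locally Lipschitz gradient. For such data the Hessian has to be replaced by a generalized derivative.

One approach works with second-order difference quotients and leads to tight conditions \cite{BZ,GGR}. Another applies a robust generalized derivative to the gradient. Hiriart-Urruty, Strodiot and Nguyen \cite{HSN} used Clarke's generalized Jacobian for this purpose. Mordukhovich \cite{Mor92} introduced the smaller, nonconvex limiting second-order subdifferential $\partial^2\varphi(\bar x)$, which has an extensive calculus \cite{Mor06,Mor24}. Its positive definiteness characterizes tilt stability \cite{PR}, but its positive semidefiniteness is not necessary for optimality; see \cite{CLY} and, for related conditions, \cite{KKMP}. Rockafellar and Zagrodny \cite{RZ} proved that if $\nabla\varphi$ is directionally differentiable at $\bar x$, then its derivative in the direction $u$ belongs to $\partial^2\varphi(\bar x)(u)$. Their theorem does not say which element it is.

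Several papers have sought to turn the smallness of nonconvex subdifferentials into better optimality conditions. Huy and Tuyen \cite{HT} introduced the symmetric second-order subdifferential, which was applied to vector problems in \cite{HKT,THK}. Feng and Li \cite{FL} proved Taylor inequalities for the limiting one, and Tuyen \cite{Tuyen} used them to obtain KKT conditions for $C^{1,1}$ vector problems. Lagrangian and sparse versions appear in \cite{AT,HJT1,HJT2}. The conditions in \cite{Tuyen} involve the \emph{numerical range}
\[
W(u):=\{\langle z,u\rangle : z\in\partial^2\varphi(\bar x)(u)\}
\]
through its maximum (for necessity) and its minimum (for sufficiency). These two numbers are the same for the limiting, symmetric and Clarke constructions; see Remark \ref{same}. This leaves two questions. Does the limiting second-order subdifferential give better optimality conditions than the other two? Can it close the gap?

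We answer the first question affirmatively, and the second affirmatively for two classes of functions and negatively in general.
\begin{enumerate}[\rm(1)]
\item For every $C^{1,1}$ function, $\max W(u)$ can be replaced by the right endpoint of the \emph{lowest connected component} of $W(u)$ (Theorem \ref{taylor}). This is the best bound that depends only on $W(u)$ (Proposition \ref{optimal}). It gives sharper KKT conditions, the necessary one under metric subregularity (Theorems \ref{nec} and \ref{suff}).
\item Let $\varphi$ be a $C^2$ function plus signed squared distances from $C^2$ mappings to closed convex cones. Under a surjectivity condition, or a Mangasarian--Fromovitz condition when the mappings are scalar, an explicit formula recovers the directional derivative of $\nabla\varphi$ from $\partial^2\varphi(\bar x)$. Moreover, \emph{every} $C^{1,1}$ function with the same second-order subdifferential at $\bar x$ has the same second directional derivative (Theorem \ref{penalty}).
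\item For semialgebraic $\varphi$ satisfying a rank condition, projective duality recovers this derivative up to reversal of the direction (Theorem \ref{duality}). The rank condition can always be achieved by an arbitrarily small perturbation.
\end{enumerate}
Theorems \ref{nogap1} and \ref{nogap2} give the corresponding no-gap KKT conditions under metric subregularity. The second also assumes a unique multiplier and a linear critical cone. The passage from a Taylor estimate to KKT conditions is classical. What is new, to our knowledge, is the estimate in (1) and the recovery of a derivative from a coderivative in (2) and (3).

Section \ref{prelim} collects the required tools. Section \ref{main} contains the results, followed by examples that mark their limits. Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

All spaces are Euclidean. We write $\conv$, $\inte$, $\ri$ and $\bd$ for the convex hull, interior, relative interior and boundary, and $t_+:=\max\{t,0\}$. For a set $S$, put $\langle S,v\rangle:=\{\langle z,v\rangle:z\in S\}$. The polar of a cone $K$ is $K^\circ$. If $K$ is closed and convex, then $\Pi_K$ is the projection onto it.

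\begin{definition}[{see \cite{Mor06,RW}}]
Let $\Omega$ be closed and $\bar x\in\Omega$. The \emph{tangent cone} $T(\Omega;\bar x)$ consists of the limits of $(x^k-\bar x)/t_k$ with $x^k\in\Omega$ and $t_k\downarrow0$. The \emph{regular normal cone} is $\widehat N(\bar x,\Omega):=T(\Omega;\bar x)^\circ$. The \emph{limiting normal cone} $N(\bar x,\Omega)$ consists of the limits of regular normals at points of $\Omega$ tending to $\bar x$.

For a locally Lipschitz function $h$, we write $z\in\widehat\partial h(x)$ if
\[
h(x')\ge h(x)+\langle z,x'-x\rangle+o(\|x'-x\|).
\]
The \emph{limiting subdifferential} $\partial h(\bar x)$ consists of the limits of $z^k\in\widehat\partial h(x^k)$ with $x^k\to\bar x$.
\end{definition}

\begin{prop}[{see \cite{Mor06,RW}}]\label{calc}
Let $h$ be locally Lipschitz.
\begin{enumerate}[\rm(i)]
\item The mapping $\partial h$ is locally bounded, with nonempty values and closed graph, and
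\[
\limsup_{x\to\bar x,\ t\downarrow0}\frac{h(x+tv)-h(x)}{t}=\max\langle\partial h(\bar x),v\rangle .
\]
\item If $k$ is strictly differentiable at $\bar x$, then $\partial(h+k)(\bar x)=\partial h(\bar x)+\nabla k(\bar x)$.
\item If $G$ is $C^1$, then $\partial(h\circ G)(\bar x)\subset\nabla G(\bar x)^T\partial h(G(\bar x))$, with equality when $\nabla G(\bar x)$ is surjective.
\end{enumerate}
\end{prop}

\begin{definition}[{see \cite{HSN,HT,Mor06}}]
Let $\varphi\in C^{1,1}(\R^n)$. Its \emph{limiting} and \emph{symmetric second-order subdifferentials} at $\bar x$ are
\begin{align*}
\partial^2\varphi(\bar x)(u)&:=\{z:(z,-u)\in N((\bar x,\nabla\varphi(\bar x)),\gph\nabla\varphi)\},\\
\partial^2_S\varphi(\bar x)(u)&:=\partial^2\varphi(\bar x)(u)\cup[-\partial^2\varphi(\bar x)(-u)].
\end{align*}
The \emph{generalized Hessian} $\partial_H^2\varphi(\bar x)$ is the convex hull of the limits of $\nabla^2\varphi(x^k)$, where $x^k\to\bar x$ and $\nabla\varphi$ is differentiable at $x^k$.
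\end{definition}

\begin{prop}[{see \cite[Theorem 1.90]{Mor06} and \cite[Theorem 13.52]{RW}}]\label{hull}
The set $\partial_H^2\varphi(\bar x)$ is compact and consists of symmetric matrices. For all $u\in\R^n$,
\[
\partial^2\varphi(\bar x)(u)=\partial\langle u,\nabla\varphi\rangle(\bar x),\qquad
\conv\partial^2\varphi(\bar x)(u)=\partial^2_H\varphi(\bar x)u .
\]
\end{prop}

By the symmetry of these matrices and the separation theorem,
\begin{equation}\label{support}
\conv\partial^2\varphi(\bar x)(v)=\{y:\langle y,u\rangle\le\max\langle\partial^2\varphi(\bar x)(u),v\rangle\ \ \forall u\in\R^n\}.
\end{equation}

\begin{remark}\label{same}
Proposition \ref{hull} shows that $\partial^2\varphi(\bar x)(u)$, $\partial_S^2\varphi(\bar x)(u)$ and $\partial_H^2\varphi(\bar x)u$ have the same convex hull. A linear inequality therefore holds for some element, or for all elements, of one of these sets if and only if it does so for the other two. In particular, the second-order inequalities in \cite[Theorems 3.7 and 3.9]{Tuyen} are equivalent to their symmetric and Clarke counterparts.
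\end{remark}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A mapping is semialgebraic if its graph is. We use the Tarski--Seidenberg, monotonicity, selection and analytic stratification theorems \cite{BCR,vdD}, and the following Puiseux theorem with parameters.

\begin{thm}[{see \cite{Paw}}]\label{puiseux}
Let $B\subset\R^d$ be a nonempty open box, and let $\Psi\colon B\times(0,\varepsilon)\to\R^q$ be bounded and semialgebraic. There are a nonempty open box $B'\subset B$, an integer $k\ge1$ and $\varepsilon'>0$ such that $(s,\tau)\mapsto\Psi(s,\tau^k)$ extends analytically from $B'\times(0,\varepsilon')$ to $B'\times(-\varepsilon',\varepsilon')$.
\end{thm}

\section{Main results}\label{main}

We consider the problem
\begin{equation}\label{VOP}
\min\nolimits_{\R^m_+}\,(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in X:=\{x\in\R^n:g_i(x)\le0,\ i\in I\},\tag{VOP}
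\end{equation}
where $f_l$, $l\in L:=\{1,\dots,m\}$, and $g_i$, $i\in I:=\{1,\dots,p\}$, belong to $C^{1,1}(\R^n)$. We first study a single function $\varphi\in C^{1,1}(\R^n)$ at a fixed point $\bar x$.

\subsection{A one-sided Taylor formula}

For a nonempty compact set $W\subset\R$, let
\[
\beta(W):=\inf\{c>\min W: c\notin W\}.
\]
Thus $[\min W,\beta(W)]$ is the lowest connected component of $W$.

The next lemma adapts the classical proof of Darboux's theorem. On the real line, the structure of limiting subdifferentials was studied by Borwein and Fitzpatrick \cite{BF}. In several variables the point is that a small subgradient \emph{anywhere} near $\bar x$ controls the function along the ray from $\bar x$.

\begin{lem}\label{gap}
If $h$ is locally Lipschitz and $v\in\R^n$, then
\[
\limsup_{t\downarrow0}\frac{h(\bar x+tv)-h(\bar x)}{t}\le\beta(\langle\partial h(\bar x),v\rangle).
\]
\end{lem}

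\begin{proof}
Put $W:=\langle\partial h(\bar x),v\rangle$ and take $c>\min W$ with $c\notin W$. By Proposition \ref{calc}(i), there is $\delta>0$ such that
\[
c\notin\langle\partial h(x+tv),v\rangle\quad\text{whenever }\|x-\bar x\|<\delta,\ |t|<\delta .
\]
Choose $x^k\to\bar x$ and $z^k\in\widehat\partial h(x^k)$ with $\|x^k-\bar x\|<\delta$ and $\langle z^k,v\rangle<c$. Let $\eta_k(t):=h(x^k+tv)-ct$. By Fermat's rule and Proposition \ref{calc}(ii),(iii), $\eta_k$ has no local minimizer in $(-\delta,\delta)$. For small $s>0$,
\[
\eta_k(-s)-\eta_k(0)\ge s(c-\langle z^k,v\rangle)+o(s)>0 .
\]
If $\eta_k(t)\ge\eta_k(0)$ for some $t\in(0,\delta)$, then $\eta_k$ attains its minimum over $[-s,t]$ at an interior point, which is impossible. Hence $h(x^k+tv)<h(x^k)+ct$ for all $t\in(0,\delta)$. Since $\delta$ does not depend on $k$, we obtain $h(\bar x+tv)\le h(\bar x)+ct$ on $(0,\delta)$. It remains to take the infimum over $c$.
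\end{proof}

\begin{definition}\label{forward}
For $v\in\R^n$, let
\[
E_\varphi(v):=\{y\in\R^n:\langle y,u\rangle\le\beta(\langle\partial^2\varphi(\bar x)(u),v\rangle)\ \ \forall u\in\R^n\}.
\]
The \emph{forward Hessian} of $\varphi$ at $\bar x$ is the multifunction
\[
\fw\varphi(\bar x)(w):=\bigcap_{v\in\R^n}\big[E_\varphi(v)+\conv\partial^2\varphi(\bar x)(w-v)\big].
\]
We denote by $q^-_\varphi(w)$ and $q^+_\varphi(w)$ the minimum and the maximum of $\langle\fw\varphi(\bar x)(w),w\rangle$.
\end{definition}

These objects depend only on the multifunction $\partial^2\varphi(\bar x)$. Taking $v=w$ and using \eqref{support}, we get
\begin{equation}\label{chain}
\fw\varphi(\bar x)(w)\subset E_\varphi(w)\subset\conv\partial^2\varphi(\bar x)(w)=\partial_H^2\varphi(\bar x)w .
\end{equation}
For $t>0$, put
\[
p_t(w):=\frac{\nabla\varphi(\bar x+tw)-\nabla\varphi(\bar x)}{t},\qquad
Q_t(w):=\frac{\varphi(\bar x+tw)-\varphi(\bar x)-t\langle\nabla\varphi(\bar x),w\rangle}{t^2/2}.
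\]

\begin{thm}\label{taylor}
Let $\varphi\in C^{1,1}(\R^n)$, $w\in\R^n$ and $W:=\langle\partial^2\varphi(\bar x)(w),w\rangle$. The set $\fw\varphi(\bar x)(w)$ is nonempty, compact and convex, and it contains every cluster point of $p_t(w)$ as $t\downarrow0$. Moreover,
\begin{equation}\label{tay}
\min W\le q^-_\varphi(w)\le\liminf_{\substack{t\downarrow0\\ w'\to w}}Q_t(w')\le\limsup_{\substack{t\downarrow0\\ w'\to w}}Q_t(w')\le q^+_\varphi(w)\le\beta(W).
\end{equation}
\end{thm}

\begin{proof}
The set is an intersection of compact convex sets. Suppose that $p_{t_k}(w)\to y$ with $t_k\downarrow0$, and fix $v$. Along a subsequence, $p_{t_k}(v)\to y'$. Lemma \ref{gap}, applied to $h=\langle u,\nabla\varphi\rangle$ for each $u$, gives $y'\in E_\varphi(v)$. Proposition \ref{calc}(i) gives
\[
\langle y-y',u\rangle\le\max\langle\partial^2\varphi(\bar x)(u),w-v\rangle\quad\forall u\in\R^n .
\]
By \eqref{support}, $y-y'\in\conv\partial^2\varphi(\bar x)(w-v)$. Hence $y\in\fw\varphi(\bar x)(w)$. As $p_t(w)$ is bounded for small $t$, this set is nonempty and its distance to $p_t(w)$ tends to zero.

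We have
\begin{equation}\label{integral}
Q_t(w)=\int_0^1 2s\,\langle p_{st}(w),w\rangle\,ds .
\end{equation}
Since $\nabla Q_t=2p_t$, the functions $Q_t$ are Lipschitz near $w$, uniformly for small $t$. This proves the inner inequalities in \eqref{tay}. The first inequality follows from \eqref{chain}. The last follows from the definition of $E_\varphi(w)$ with $u=w$.
\end{proof}

If $P(w):=\lim_{t\downarrow0}p_t(w)$ exists, then \eqref{integral} shows in the same way that
\begin{equation}\label{second}
\varphi''(\bar x;w):=\lim_{t\downarrow0,\ w'\to w}Q_t(w')=\langle P(w),w\rangle .
\end{equation}

\begin{remark}
At an unconstrained local minimizer, \eqref{tay} gives $\beta(W)\ge0$. Thus the numerical range may contain a negative number $a$, but only if it contains the whole interval $[a,0]$. The Taylor inequalities of \cite{FL} give only $\max W\ge0$.
\end{remark}

The outer bounds in \eqref{tay} cannot be improved, whatever the numerical range is.

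\begin{prop}\label{optimal}
Let $W\subset\R$ be nonempty and compact, and let $b\in[\min W,\beta(W)]$. There is $\varphi\in C^{1,1}(\R^2)$ such that, for $e_1=(1,0)$,
\[
\partial^2\varphi(0)(e_1)=W\times\{0\}\quad\text{and}\quad\varphi''(0;e_1)=b .
\]
\end{prop}

\begin{proof}
Let $c\colon(0,1)\to W$ be the nonincreasing quantile function of a probability measure with support $W$. Extend it by $M:=\max W$ on $(-\infty,0]$ and by $b$ on $[1,\infty)$, and let $C(s):=\int_0^sc$. Then $C$ is concave on each side of $1$, and $\widehat\partial C(1)=[\min W,b]$. So all regular subgradients of $C$ lie in $W$, and its derivatives are dense in $W$.

The distributional derivative $\nu$ of $c$ is a finite signed measure on $[0,1]$ with $\nu([0,1])=b-M$. The function
\[
\varphi(x):=\tfrac12Mx_1^2+\tfrac12\int(x_1-sx_2^2)_+^2\,d\nu(s)
\]
is $C^{1,1}$, and $\varphi(t,0)=bt^2/2$ for $t\ge0$. Its partial derivative $h:=\partial\varphi/\partial x_1$ satisfies
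\[
h(x)=x_2^2\,C(x_1/x_2^2)\quad(x_2\ne0),\qquad h(x_1,0)=\min\{Mx_1,bx_1\}.
\]
Hence the first coordinate of any regular subgradient of $h$ at $x$ lies in $W$, and the second is $O(|x_2|)$. If $C'(s)$ exists, then $\nabla h(sx_2^2,x_2)\to(C'(s),0)$ as $x_2\to0$. Therefore $\partial h(0)=W\times\{0\}$.
\end{proof}

\subsection{Recovering the second directional derivative}

We begin with functions that, near $\bar x$, have the form
\begin{equation}\label{pen}
\varphi(x)=\phi(x)+\frac12\sum_{j=1}^s c_j\dist^2(G_j(x),K_j).
\end{equation}
Here $s\ge0$, the function $\phi$ and the mappings $G_j\colon\R^n\to\R^{m_j}$ are $C^2$, $G_j(\bar x)=0$, $c_j\in\R\setminus\{0\}$, and each $K_j$ is a closed convex cone. Put $H:=\nabla^2\phi(\bar x)$ and $B_j:=\nabla G_j(\bar x)$.

\begin{definition}\label{qual}
The function \eqref{pen} is a \emph{qualified penalty function} at $\bar x$ if one of the following holds:
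\begin{enumerate}[\rm(a)]
\item the operator $B:=(B_1,\dots,B_s)$ is surjective;
\item $K_j=(-\infty,0]$ for all $j$, and there is $d$ with $c_jB_jd<0$ for all $j$.
\end{enumerate}
\end{definition}

Quadratic penalties and augmented Lagrangians of $C^2$ nonlinear programs have the form \eqref{pen}, once the locally $C^2$ terms are absorbed into $\phi$. For them, (b) is the Mangasarian--Fromovitz condition on the remaining terms. Huber losses lead to coefficients $c_j<0$. In (a) the cones are arbitrary, so second-order and semidefinite cones are allowed.

\begin{thm}\label{penalty}
If $\varphi$ is a qualified penalty function at $\bar x$, then for all $w\in\R^n$,
\begin{equation}\label{single}
\fw\varphi(\bar x)(w)=\Big\{Hw+\sum_{j=1}^sc_jB_j^T\Pi_{K_j^\circ}(B_jw)\Big\}.
\end{equation}
Consequently, if $\psi$ is any $C^{1,1}$ function with $\partial^2\psi(\bar x)=\partial^2\varphi(\bar x)$, then $\nabla\psi$ is directionally differentiable at $\bar x$ and
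\[
\psi''(\bar x;w)=q^\pm_\psi(w)=\langle Hw,w\rangle+\sum_{j=1}^sc_j\dist^2(B_jw,K_j).
\]
\end{thm}

\begin{proof}
The vector in \eqref{single} is the directional derivative of $\nabla\varphi$ at $\bar x$. By Theorem \ref{taylor}, both assertions follow once $\fw\varphi(\bar x)(w)$ is shown to have at most one element.

\emph{Step 1: a formula for $\partial^2\varphi(\bar x)$.} A product of two Lipschitz functions that vanish at $\bar x$ is strictly differentiable there with derivative zero. This applies to $\langle(\nabla G_j(\cdot)-B_j)u,\Pi_{K_j^\circ}(G_j(\cdot))\rangle$. By Proposition \ref{calc}(ii),
\begin{equation}\label{formula}
\partial^2\varphi(\bar x)(u)=Hu+\partial\Big[\sum_{j=1}^s\langle c_jB_ju,\Pi_{K_j^\circ}(G_j(\cdot))\rangle\Big](\bar x).
\end{equation}
This formula needs neither (a) nor (b).

\emph{Step 2: case} (b). Let $u$ belong to the nonempty open set on which $c_jB_ju<0$ for all $j$. The function in brackets in \eqref{formula} is then the minimum of finitely many $C^1$ functions. Each of its regular subgradients is the gradient of one of them, so $\partial^2\varphi(\bar x)(u)$ is finite. For a finite set, $\beta$ equals the minimum. Thus, for $y\in\fw\varphi(\bar x)(w)$, \eqref{chain} gives
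\[
\langle y,u\rangle\le\min\langle\partial^2\varphi(\bar x)(u),w\rangle=\min_{A\in\partial_H^2\varphi(\bar x)}\langle Aw,u\rangle\le\langle y,u\rangle .
\]
This determines $\langle y,u\rangle$ for an open set of vectors $u$, and hence determines $y$.

\emph{Step 3: a single cone.} Consider $\theta:=\frac12\dist^2(\cdot,K)$ at the origin, so that $\nabla\theta=\Pi_{K^\circ}$. Both $\theta$ and $\frac12\|\cdot\|^2-\theta$ are convex. The matrices in $\partial_H^2\theta(0)$ therefore have eigenvalues in $[0,1]$, and
\begin{equation}\label{firm}
\langle y,d-y\rangle\ge0\quad\text{for all }d\text{ and all }y\in\conv\partial^2\theta(0)(d).
\end{equation}
We claim that
\begin{equation}\label{claim}
\beta(\langle\partial^2\theta(0)(v),v\rangle)=0\quad\forall v\in\ri K .
\end{equation}

Let $V$ be the span of $K$, and choose $r>0$ such that $v-z\in\ri K$ whenever $z\in V$ and $\|z\|<r$. The function $h:=\langle v,\Pi_{K^\circ}(\cdot)\rangle$ is nonpositive. It vanishes near $tv$ for each $t>0$, so $0\in\partial h(0)$. It is invariant under translations by $V^\perp$, so its subgradients lie in $V$.

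Suppose that $z\in\widehat\partial h(x)$ and $\|z\|<r$, and put $e:=\Pi_{K^\circ}(x)$. Since $\Pi_{K^\circ}(x+te)=(1+t)e$ for $|t|<1$, we have $\langle v-z,e\rangle=0$. The form $\langle\cdot,e\rangle$ is nonpositive on $K$ and vanishes at $v-z\in\ri K$, so it vanishes on $V$. Hence $h(x)=0$, and $x$ maximizes $h$. A regular subgradient at a maximizer is zero, so $z=0$.

Thus every nonzero $z\in\partial h(0)$ has $\|z\|\ge r$, and \eqref{firm} gives $\langle z,v\rangle\ge r^2$. This proves \eqref{claim}.

Let $v\in\ri K$ and $y\in E_\theta(v)$. By \eqref{claim}, \eqref{chain} and \eqref{firm}, $\|y\|^2\le\langle y,v\rangle\le0$. Hence $y=0$.

Next let $v\in\ri K^\circ$ and $y\in E_\theta(v)$. We have $\langle-v,\Pi_{K^\circ}(x)\rangle=-\langle v,x\rangle+\langle v,\Pi_K(x)\rangle$. So \eqref{claim}, applied to the cone $K^\circ$, yields
\[
\beta(\langle\partial^2\theta(0)(-v),v\rangle)=-\|v\|^2 .
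\]
Thus $\langle y,v\rangle\ge\|v\|^2$. As $\|y\|\le\|v\|$, we get $y=v$.

Now let $y\in\fw\theta(0)(w)$. These two facts, Definition \ref{forward} and \eqref{firm} give
\[
\langle y,w-v-y\rangle\ge0\quad\forall v\in\ri K,\qquad
\langle y-v,w-y\rangle\ge0\quad\forall v\in\ri K^\circ .
\]
Replacing $v$ by $tv$ and letting $t\to\infty$, we obtain $y\in K^\circ$ and $w-y\in K$. Letting $t\downarrow0$, we obtain $\langle y,w-y\rangle\ge0$, so this product is zero. By Moreau's decomposition, $y=\Pi_{K^\circ}(w)$.

\emph{Step 4: case} (a). Put $\theta_j:=\frac12\dist^2(\cdot,K_j)$ and let $y'\in E_\varphi(v)$. For $u\in\ker B$, \eqref{formula} gives $\partial^2\varphi(\bar x)(u)=\{Hu\}$. Hence $y'-Hv$ is orthogonal to $\ker B$, and
\[
y'=Hv+\sum_jc_jB_j^Ty_j'
\]
for some vectors $y_j'$. Given $j$ and $a\in\R^{m_j}$, choose $u$ with $c_jB_ju=a$ and $B_iu=0$ for $i\ne j$. By \eqref{formula} and Proposition \ref{calc}(iii),
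\[
\partial^2\varphi(\bar x)(u)=Hu+B_j^T\partial^2\theta_j(0)(a).
\]
The inequality defining $E_\varphi(v)$ becomes $\langle y_j',a\rangle\le\beta(\langle\partial^2\theta_j(0)(a),B_jv\rangle)$. Thus $y_j'\in E_{\theta_j}(B_jv)$.

By \eqref{support}, the same argument applies with $\max$ in place of $\beta$. It shows that each element of $\conv\partial^2\varphi(\bar x)(w-v)$ has the form $H(w-v)+\sum_jc_jB_j^Ty_j''$ with $y_j''\in\conv\partial^2\theta_j(0)(B_jw-B_jv)$.

Therefore each $y\in\fw\varphi(\bar x)(w)$ equals $Hw+\sum_jc_jB_j^Ty_j$, where
\[
y_j\in E_{\theta_j}(B_jv)+\conv\partial^2\theta_j(0)(B_jw-B_jv).
\]
The vectors $y_j$ do not depend on $v$, because $B^T$ is injective. Since $B_j$ is surjective, $y_j\in\fw\theta_j(0)(B_jw)$. Step 3 completes the proof.
\end{proof}

When the values of $\partial^2\varphi(\bar x)$ are connected, the forward Hessian reduces to their convex hulls. For semialgebraic functions we can use the shape of the graph of $\partial^2\varphi(\bar x)$ instead.

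\begin{definition}
Let $\varphi\in C^{1,1}(\R^n)$ be semialgebraic, and put
\[
\mathcal N:=\{(z,-u):u\in\R^n,\ z\in\partial^2\varphi(\bar x)(u)\}\subset\R^{2n}.
\]
A point of $\bd\mathcal N$ is \emph{smooth} if $\bd\mathcal N$ is a $C^1$ hypersurface near it. Let $\mathcal N^\vee$ be the closure of the set of vectors orthogonal to the tangent space at some smooth point. The \emph{dual Hessian} of $\varphi$ at $\bar x$ is
\[
\du\varphi(\bar x)(w):=\{y:(w,y)\in\mathcal N^\vee\}.
\]
\end{definition}

The dual Hessian also depends only on $\partial^2\varphi(\bar x)$. By the monotonicity theorem, $P(w)=\lim_{t\downarrow0}p_t(w)$ exists for semialgebraic $\varphi$. The mapping $P$ is Lipschitz, semialgebraic and positively homogeneous. Wherever $P$ is analytic, Euler's identity gives $\nabla^2\langle u,P\rangle(w)w=0$, so this matrix has rank at most $n-1$.

We call $\varphi$ \emph{fully curved} at $\bar x$ if, for a dense set of points $w$ at which $P$ is analytic, the rank equals $n-1$ for some $u$. For $n\ge2$ this excludes $C^2$ functions, which are covered by Theorem \ref{penalty}.

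The following lemma is a real, one-sided form of an idea of L\^e and Teissier \cite{LT} on limits of tangent spaces; see also \cite{OW}. We combine it with the classical argument for projective biduality \cite[Chapter 1]{GKZ}.

\begin{lem}\label{wing}
Let $\Omega$ be a closed semialgebraic set containing $0$. Let $V$ be a nonempty semialgebraic $C^1$ manifold of positive dimension contained in $N(0,\Omega)\setminus\widehat N(0,\Omega)$. Then some unit vector of $T(\Omega;0)$ is orthogonal to the tangent space of $V$ at some point.
\end{lem}

\begin{proof}
Parametrize an open piece of $V$ by a bounded analytic semialgebraic embedding $s\mapsto\zeta(s)$ of an open box $B$. For $r>0$, put
\[
\delta(s,r):=\inf\{\|\nu-\zeta(s)\|:x\in\Omega,\ \|x\|=r,\ \nu\in\widehat N(x,\Omega)\}.
\]
Since $\widehat N(0,\Omega)$ is closed, $\zeta(s)$ is a limit of regular normals at nonzero points tending to $0$. So $\liminf_{r\downarrow0}\delta(s,r)=0$, and by monotonicity the limit is $0$.

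After shrinking $B$, we may assume that $\delta<1$ on $B\times(0,\varepsilon)$. On this set select semialgebraic mappings $x(s,r)\in\Omega$ and $\nu(s,r)\in\widehat N(x(s,r),\Omega)$ with
\[
\|x(s,r)\|=r,\qquad\|\nu(s,r)-\zeta(s)\|\le\delta(s,r)+r .
\]
By Theorem \ref{puiseux}, after shrinking $B$ again and putting $r=\tau^k$, the mappings $\xi:=x/r$ and $\nu$ are analytic in $(s,\tau)$ across $\tau=0$. Then $\nu(s,0)=\zeta(s)$, and $\xi_0(s):=\xi(s,0)$ is a unit vector of $T(\Omega;0)$.

A regular normal to $\Omega$ is orthogonal to the velocity of any $C^1$ curve in $\Omega$ that passes through its base point. Differentiating $x=\tau^k\xi$ at $\tau>0$, we get
\[
\langle\nu,\partial_{s_i}\xi\rangle=0,\qquad\langle\nu,k\xi+\tau\partial_\tau\xi\rangle=0 .
\]
At $\tau=0$ these equations read $\langle\zeta,\partial_{s_i}\xi_0\rangle=0$ and $\langle\zeta,\xi_0\rangle=0$. Differentiating the second and using the first gives $\langle\partial_{s_i}\zeta,\xi_0\rangle=0$ for all $i$.
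\end{proof}

\begin{thm}\label{duality}
Let $\varphi\in C^{1,1}(\R^n)$ be semialgebraic, and let $P$ be the directional derivative of $\nabla\varphi$ at $\bar x$.
\begin{enumerate}[\rm(i)]
\item For all $w$, one has $\du\varphi(\bar x)(w)\subset\{P(w),-P(-w)\}$.
\item If $\varphi$ is fully curved at $\bar x$, then equality holds for all $w$. In particular,
\[
\langle\du\varphi(\bar x)(w),w\rangle=\{\varphi''(\bar x;w),\varphi''(\bar x;-w)\}.
\]
\item Let $\omega(x):=x_1\|x\|$. For all but finitely many $\varepsilon\in\R$, the function $\varphi+\varepsilon\omega(\cdot-\bar x)$ is fully curved at $\bar x$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Omega:=\gph\nabla\varphi-(\bar x,\nabla\varphi(\bar x))$ and $T:=T(\Omega;0)=\gph P$. Then $\mathcal N=N(0,\Omega)$ contains $T^\circ=\widehat N(0,\Omega)$. A vector is interior to $T^\circ$ if and only if its inner product with every nonzero element of $T$ is negative.

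(i) We must show that $\mathcal N^\vee\subset T\cup(-T)$. Let $V$ be the intersection of $\bd\mathcal N$ with a small open ball around a smooth point. Normal lines vary continuously and $T$ is closed. So it suffices to find, in each such $V$, a point whose normal line meets $T\setminus\{0\}$.

If $V\not\subset T^\circ$, apply Lemma \ref{wing} to $V\setminus T^\circ$. If $V\subset T^\circ$, take any $\zeta\in V$. It is not interior to $T^\circ$, so $\langle\zeta,\xi\rangle=0$ for some unit vector $\xi\in T$. Then $\zeta$ maximizes $\langle\cdot,\xi\rangle$ on $V$, and $\xi$ is normal to $V$ at $\zeta$.

(ii) Lemma \ref{wing} shows that $\mathcal N\setminus T^\circ$ contains no open ball. Hence $\inte\mathcal N=\inte T^\circ$. Take $w_0\ne0$ and $u_0$ as in the definition of full curvature. For $(u,w)$ near $(u_0,w_0)$, put
\[
\Phi(u,w):=(\nabla\langle u,P\rangle(w),-u).
\]
This vector is normal to $T$ at $(w,P(w))$. Normals to a tangent cone are limiting normals to the set \cite[Proposition 6.27]{RW}, so $\Phi(u,w)\in\mathcal N$. By Euler's identity, $\Phi(u,w)$ is orthogonal to $(w,P(w))$. Hence it is not interior to $T^\circ$, and it lies in $\bd\mathcal N$.

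Near $(u_0,w_0)$ the mapping $\Phi$ has constant rank $2n-1$. It therefore maps suitable arbitrarily small neighborhoods of this point onto hypersurfaces $M\subset\bd\mathcal N$. The normal to $M$ at $\Phi(u,w)$ is $(w,P(w))$, because for all $(\dot u,\dot w)$,
\[
\langle\nabla\langle\dot u,P\rangle(w)+\nabla^2\langle u,P\rangle(w)\dot w,\,w\rangle-\langle\dot u,P(w)\rangle=0 .
\]
The semialgebraic set $\bd\mathcal N$ has dimension at most $2n-1$. By stratification, its nonsmooth points lie in a set of dimension at most $2n-2$. So $M$ contains smooth points, and at these points $M$ and $\bd\mathcal N$ have the same tangent space.

Shrinking the neighborhood, we obtain $(w_0,P(w_0))\in\mathcal N^\vee$. Such points $w_0$ are dense, and $\mathcal N^\vee$ is closed and symmetric. Thus $\mathcal N^\vee=T\cup(-T)$. The last assertion follows from \eqref{second}.

(iii) For $n=1$ there is nothing to prove, so let $n\ge2$. A singular symmetric matrix $A$ has rank $n-1$ if and only if the sum $\sigma(A)$ of its principal minors of order $n-1$ is nonzero. Put
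\[
A(w):=\nabla^2\langle e_1,P\rangle(w),\qquad A_1(w):=\nabla^2\langle e_1,\nabla\omega\rangle(w),
\]
where $e_1,\dots,e_n$ is the standard basis. We have $\langle e_1,\nabla\omega(x)\rangle=\|x\|+x_1^2/\|x\|$. Hence $A_1(e_n)=\mathrm{Id}-e_ne_n^T+2e_1e_1^T$ has rank $n-1$. By analyticity, $\sigma(A_1(w))\ne0$ on a dense set.

There are finitely many connected open subsets of $\R^n\setminus\{0\}$, with dense union, on which $P$ is analytic. In each of them pick $w$ with $\sigma(A_1(w))\ne0$. This number is the leading coefficient of the polynomial $\varepsilon\mapsto\sigma(A(w)+\varepsilon A_1(w))$. If $\varepsilon$ is not a root of any of these finitely many polynomials, then the analytic function $\sigma(A+\varepsilon A_1)$ is nonzero on a dense subset of each open set.
\end{proof}

\subsection{Second-order optimality conditions}

Let $\bar x\in X$. For $\alpha\ge0$, consider the property
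\begin{equation}\label{growth}
\max_{l\in L}\,[f_l(x)-f_l(\bar x)]\ge\frac\alpha2\|x-\bar x\|^2\quad\text{for all }x\in X\text{ near }\bar x .
\end{equation}
With $\alpha=0$ it says that $\bar x$ is a \emph{local weak efficient solution} of \eqref{VOP}. If it holds for some $\alpha>0$, then $\bar x$ is a \emph{strict local efficient solution of order two}; such a point is locally efficient.

Put $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$. The \emph{critical cone} is
\[
\mathcal C(\bar x):=\{u:\langle\nabla f_l(\bar x),u\rangle\le0,\ l\in L;\ \ \langle\nabla g_i(\bar x),u\rangle\le0,\ i\in I(\bar x)\}.
\]
The set $\Lambda(\bar x)$ of \emph{KKT multipliers} consists of all $(\lambda,\mu)\in\R^m_+\times\R^p_+$ such that
\[
\sum_{l\in L}\lambda_l=1,\qquad\mu_i=0\ \ (i\notin I(\bar x)),\qquad
\sum_{l\in L}\lambda_l\nabla f_l(\bar x)+\sum_{i\in I}\mu_i\nabla g_i(\bar x)=0 .
\]
When $\Lambda(\bar x)\ne\emptyset$, the cone $\mathcal C(\bar x)$ is the set of critical directions used in \cite{Tuyen}. The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\bar x$ if there is $\kappa>0$ with $\dist(x,X)\le\kappa\sum_{i\in I}g_i(x)_+$ for all $x$ near $\bar x$.

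The next two theorems follow from Theorem \ref{taylor} by the classical arguments; compare \cite{BZ,BS,GGR}.

\begin{thm}\label{nec}
Suppose that the MSCQ holds at $\bar x$ and that \eqref{growth} holds with some $\alpha\ge0$. Then for each $u\in\mathcal C(\bar x)$ there is $(\lambda,\mu)\in\Lambda(\bar x)$ such that
\[
\sum_{l\in L}\lambda_lq^+_{f_l}(u)+\sum_{i\in I}\mu_iq^+_{g_i}(u)\ge\alpha\|u\|^2 .
\]
\end{thm}

\begin{proof}
Consider the linear program of minimizing $\gamma$ over all $(v,\gamma)$ with
\[
\langle\nabla f_l(\bar x),v\rangle+q^+_{f_l}(u)\le\gamma\ \ (l\in L),\qquad
\langle\nabla g_i(\bar x),v\rangle+q^+_{g_i}(u)\le0\ \ (i\in I(\bar x)).
\]
Its dual is to maximize the left-hand side of the asserted inequality over $\Lambda(\bar x)$.

Let $(v,\gamma)$ be feasible and put $x(t):=\bar x+tu+\frac12t^2v$. By \eqref{tay}, $g_i(x(t))_+=o(t^2)$ for all $i$. The MSCQ gives $x'(t)\in X$ with $x'(t)=x(t)+o(t^2)$. Again by \eqref{tay},
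\[
f_l(x'(t))-f_l(\bar x)\le\tfrac12\gamma t^2+o(t^2)\quad\forall l\in L .
\]
Now \eqref{growth} yields $\gamma\ge\alpha\|u\|^2$. If the program is feasible, the assertion follows from linear programming duality. This covers $u=0$, so $\Lambda(\bar x)\ne\emptyset$. If the program is infeasible, its dual is feasible and hence unbounded, and the assertion holds again.
\end{proof}

\begin{thm}\label{suff}
Suppose that for each $u\in\mathcal C(\bar x)\setminus\{0\}$ there is $(\lambda,\mu)\in\Lambda(\bar x)$ such that
\[
\sum_{l\in L}\lambda_lq^-_{f_l}(u)+\sum_{i\in I}\mu_iq^-_{g_i}(u)>0 .
\]
Then $\bar x$ is a strict local efficient solution of order two.
\end{thm}

\begin{proof}
Otherwise there are points $x^k=\bar x+t_ku^k\in X$ with $t_k\downarrow0$, $\|u^k\|=1$ and $u^k\to u$, such that $f_l(x^k)-f_l(\bar x)<t_k^2/k$ for all $l$. Then $u\in\mathcal C(\bar x)\setminus\{0\}$. Take the corresponding $(\lambda,\mu)$ and put $\mathcal L:=\sum\lambda_lf_l+\sum\mu_ig_i$. We have $\nabla\mathcal L(\bar x)=0$ and $\mathcal L(x^k)-\mathcal L(\bar x)\le t_k^2/k$. Dividing by $t_k^2/2$ and applying the lower estimate in \eqref{tay} to each summand contradicts the hypothesis.
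\end{proof}

\begin{remark}
By \eqref{tay}, these theorems sharpen the second-order inequalities of \cite[Theorems 3.7 and 3.9]{Tuyen}. Example \ref{ex1} shows that the improvement is strict. The Abadie second-order qualification of \cite{Tuyen}, imposed for all critical directions, may replace the MSCQ in Theorem \ref{nec} if $q^+_{g_i}(u)$ is replaced by $\max\langle\partial^2g_i(\bar x)(u),u\rangle$. Indeed, it supplies the points $x'(t)$ along a sequence $t\downarrow0$, which is all the proof needs.
\end{remark}

We now close the gap for the two classes. All second-order quantities below are computed from limiting second-order subdifferentials at $\bar x$ alone.

\begin{thm}\label{nogap1}
Suppose that the MSCQ holds at $\bar x$. Let $f_l$, $l\in L$, and $g_i$, $i\in I(\bar x)$, be qualified penalty functions at $\bar x$, or have the same limiting second-order subdifferentials at $\bar x$ as such functions. Put
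\[
S(u):=\sup_{(\lambda,\mu)\in\Lambda(\bar x)}\Big[\sum_{l\in L}\lambda_lq^+_{f_l}(u)+\sum_{i\in I}\mu_iq^+_{g_i}(u)\Big],\qquad\sup\emptyset:=-\infty .
\]
\begin{enumerate}[\rm(i)]
\item If $\bar x$ is a local weak efficient solution, then $S\ge0$ on $\mathcal C(\bar x)$.
\item The point $\bar x$ is a strict local efficient solution of order two if and only if $S>0$ on $\mathcal C(\bar x)\setminus\{0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{penalty}, $q^-=q^+$ for the objectives and the active constraints. Apply Theorems \ref{nec} and \ref{suff}.
\end{proof}

\begin{thm}\label{nogap2}
Suppose that the data of \eqref{VOP} are semialgebraic, that the MSCQ holds at $\bar x$, that $\Lambda(\bar x)=\{(\lambda,\mu)\}$, and that $\mathcal C(\bar x)$ is a linear subspace. Put $\mathcal L:=\sum\lambda_lf_l+\sum\mu_ig_i$.
\begin{enumerate}[\rm(i)]
\item If $\bar x$ is a local weak efficient solution, then $\langle y,u\rangle\ge0$ for all $u\in\mathcal C(\bar x)$ and $y\in\du\mathcal L(\bar x)(u)$.
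\item Let $\mathcal L$ be fully curved at $\bar x$. Then $\bar x$ is a strict local efficient solution of order two if and only if $\langle y,u\rangle>0$ for all $u\in\mathcal C(\bar x)\setminus\{0\}$ and $y\in\du\mathcal L(\bar x)(u)$.
\end{enumerate}
\end{thm}

\begin{proof}
The proofs of Theorems \ref{nec} and \ref{suff} use $q^\pm$ only as bounds for the limits of $Q_t$. By \eqref{second}, they remain valid with the second directional derivatives of the data in place of $q^\pm$. Thus local weak efficiency implies $\mathcal L''(\bar x;\cdot)\ge0$ on $\mathcal C(\bar x)$. Likewise, strict local efficiency of order two is equivalent to $\mathcal L''(\bar x;\cdot)>0$ on $\mathcal C(\bar x)\setminus\{0\}$. Since $\mathcal C(\bar x)=-\mathcal C(\bar x)$, both assertions follow from Theorem \ref{duality}.
\end{proof}

The cone $\mathcal C(\bar x)$ is a subspace, for instance, when $\lambda_l>0$ for all $l\in L$ and $\mu_i>0$ for all $i\in I(\bar x)$.

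\subsection{Examples}

The symmetric second-order subdifferential cannot give an analogue of Theorem \ref{nogap1}.

\begin{example}\label{ex1}
Minimize $f_\pm(x):=\pm x|x|=\pm(2x_+^2-x^2)$ subject to $-x\le0$, and let $\bar x=0$. Both objectives are qualified penalty functions. They have the same generalized Hessian $[-2,2]$, and $\partial_S^2f_\pm(0)(u)=[-2|u|,2|u|]$ for all $u$. Yet $0$ is a strict minimizer of order two for $f_+$ and a strict maximizer for $f_-$.

Here $\mathcal C(0)=\R_+$, $\Lambda(0)=\{(1,0)\}$, and
\[
\partial^2f_+(0)(1)=[-2,2],\qquad\partial^2f_-(0)(1)=\{-2,2\}.
\]
In both problems the necessary condition of \cite{Tuyen} holds and its sufficient condition fails. In contrast, $q^-_{f_+}(1)=2$ and $q^+_{f_-}(1)=-2$, so Theorems \ref{nec} and \ref{suff} decide both cases.
\end{example}

Without further assumptions, no condition on $\partial^2\varphi(\bar x)$ can close the gap.

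\begin{example}\label{ex2}
On $\R^2$, let $\varphi_\pm(x):=x_2^2\pm\rho(x)$, where
\[
\rho(x):=-\tfrac12x_1^2+(x_1-x_2^2)_+^2+(-x_1-x_2^2)_+^2 .
\]
These functions are semialgebraic and have the form \eqref{pen}. By \eqref{formula}, $\partial^2\rho(0)(u)=(-u_1,0)+\partial k(0)$, where
\[
k(x):=2u_1\big[(x_1-x_2^2)_+-(-x_1-x_2^2)_+\big].
\]
The gradients of $k$ cluster only at $0$ and $(2u_1,0)$ as $x\to0$. If $u_1\ne0$, then near each nonzero point of one of the parabolas $x_1=\pm x_2^2$, the function $k$ is the maximum of its two adjacent smooth pieces. Hence $\partial k(0)$ is the whole segment from $0$ to $(2u_1,0)$. Using $\partial^2(-\rho)(0)(u)=\partial^2\rho(0)(-u)$, we obtain
\[
\partial^2\varphi_+(0)(u)=\partial^2\varphi_-(0)(u)=[-|u_1|,|u_1|]\times\{2u_2\}\quad\forall u\in\R^2 .
\]
However, $\varphi_\pm(x)=x_2^2\pm\frac12x_1^2+o(\|x\|^2)$. So $0$ is a strict minimizer of order two for $\varphi_+$ and a saddle point for $\varphi_-$. Thus neither the qualification in Theorem \ref{penalty} nor full curvature in Theorem \ref{duality}(ii) can be dropped, whatever recovery formula is used.
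\end{example}

The ambiguity between $w$ and $-w$ in Theorem \ref{duality} is also unavoidable.

\begin{example}\label{ex3}
In polar coordinates on $\R^2$, let $\chi:=r^2\cos3\vartheta$. This function is semialgebraic, $C^{1,1}$ and odd. It is analytic away from $0$ and not quadratic, so it is fully curved at $0$. We have
\[
\nabla\chi=\frac r2\,(5\cos2\vartheta-\cos4\vartheta,\ -5\sin2\vartheta-\sin4\vartheta).
\]
For $u\ne0$, the function $\langle u,\nabla\chi\rangle$ is even, positively homogeneous and somewhere negative. It therefore has no regular subgradient at $0$, and
\[
\partial^2\chi(0)(u)=\{\nabla^2\chi(x)u:\|x\|=1\}.
\]
Since $\nabla^2\chi$ is odd, $\chi$ and $-\chi$ have the same limiting second-order subdifferential at $0$. On the sector $|\vartheta|\le\pi/12$, the origin is a strict minimizer of order two for $\chi$ and a strict maximizer for $-\chi$. So some assumption on the critical cone is needed in Theorem \ref{nogap2}.
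\end{example}

\section{Conclusion}\label{concl}

The limiting second-order subdifferential gives sharper optimality conditions than the symmetric and Clarke constructions, provided that one uses more than the extreme values of its numerical range. The lowest component of that range gives an optimal one-sided Taylor estimate for every $C^{1,1}$ function (Theorem \ref{taylor} and Proposition \ref{optimal}).

For qualified penalty functions, the subdifferential determines the second directional derivative (Theorem \ref{penalty}). For fully curved semialgebraic functions, it does so up to reversal of the direction (Theorem \ref{duality}). Under the hypotheses of Theorems \ref{nogap1} and \ref{nogap2}, this closes the gap in the KKT conditions for \eqref{VOP}.

Example \ref{ex2} shows that recovery can fail even for piecewise polynomial functions. We have not characterized all functions whose second directional derivative is determined in this way.

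\end{document}
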